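# Exact Multi-object Matching under Nonuniform Corruption: How Much Entropy Must a Wrong Match Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study synchronization over permutations, or any finite group, when an adversary chooses the graph, the corrupted edges and a separate distribution for each corrupted measurement. Good measurements are exact. Corrupted ones are independent and take no single value with probability above $r$. Suppose that each cut has at least $D$ good edges, where $D$ is at least polylogarithmic in the number $n$ of objects, and that they form at least a fraction $D^{-a}$ of the cut. For fixed $a,\varepsilon>0$, we prove exact recovery in polynomial time if $r\le n^{-a-\varepsilon}$. For $a<1$, the weaker bound $r\le D^{-a-\varepsilon}$ suffices. Thus all but a vanishing fraction of the edges may be corrupted at every node, with no assumption of expansion, short cycles or unbiased errors. When $D^{1+a}\le n-1$, the second exponent is information-theoretically optimal, and for $a>1$ the first is matched by a low-degree lower bound that already holds under uniform corruption.

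## 1 Introduction

Multi-object matching asks for consistent correspondences among $n$ objects with $m$ keypoints each, given unreliable matches between some pairs. Its standard formulation is permutation synchronization [17]. Each node of a graph carries a hidden permutation, and each edge carries a possibly corrupted measurement of a relative permutation.

Most guarantees for heavily corrupted data concern a uniform model. The graph is Erdős–Rényi, the corrupted edges are random, and their measurements are Haar distributed. Shi, Li and Lerman [19] stressed that real data violate both the uniform topology and the uniform distribution. They showed that least squares can then fail while cycle information remains useful. Their theorem treats a single badly corrupted node.

We remove both uniformity assumptions at all nodes at once. The graph and the corrupted set enter our guarantee only through their cuts. The corruption distributions enter only through their largest atom.

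### 1.1 Relevant Works

Consider the uniform model with edge probability $p$, in which an observed edge is good with probability $q_0$. Convex [5] and spectral [16] methods are exact for $q_0\gtrsim(np)^{-1/2}$, up to logarithms ([16] treats $p=1$). A recent analysis of projected power iterations under uniform corruption appears in [8]. Chen and Goldsmith [4] showed that searching for consistent cycles in Erdős–Rényi graphs approaches the statistical limit as the group grows. Chen, Suh and Goldsmith [6] related that limit to the minimum cut, using maximum likelihood.

For adversarial corruption, cycle-edge message passing [15] requires more than three quarters of the cycles used at each edge to be clean. The model closest to ours is the "adversarial edges, random constraints" model for unique games of Kolla, Makarychev and Makarychev [11]. They find approximate solutions when the corruption is uniformly distributed and its fraction is below an absolute constant.

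For stochastic block models with many communities, Chin, Mossel, Sohn and Wein [7] and Carpentier, Giraud and Verzelen [2, 3] identified a computational threshold below the spectral one. Our exponent agrees with theirs when group elements are viewed as communities. Their algorithms count motifs in a homogeneous random graph, whereas our graph is arbitrary.

We borrow several ideas. The two list operations of §4.1 adapt the "backbone" and "hair" steps of Bhaskara et al. [1]. Ball growing for constraint graphs follows Trevisan [21], and random splitting of cuts follows Karger [9]. Our lower bound uses the low-degree framework [12, 18] and expands in the hidden variables, in the spirit of [20, 2].

### 1.2 This Work

Our contributions, under the model of §2.1, are as follows.

- We prove exact recovery in polynomial time under a cut condition and an entropy condition (Theorem 5.1). The number of group operations does not depend on the group. For $a>1$, this goes below the spectral threshold of the uniform model.
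- Without the cut condition, the same algorithm still makes no false merge, with high probability. It leaves at most $Dn+D^{-a}|E|$ good edges unresolved.
- When $m\ge n^{\Omega(1)}$, we show that malicious, self-consistent matches become tractable once each is perturbed at a constant number of random keypoints (Corollary 5.2).
- We show that the two entropy exponents cannot be lowered, statistically for $a<1$ and in the low-degree sense for $a>1$, provided $D^{1+a}\le n-1$ (§5.2).

The model is in §2 and the obstacles are discussed in §3. The algorithm is in §4 and the guarantees are in §5. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Synchronization with Nonuniform Corruption

Let $\Gamma$ be a finite group, such as $S_m$. We access it through multiplication, inversion and equality tests. An adversary fixes a simple graph $G([n],E)$, a partition $E=E_g\cup E_b$ into good and bad edges, and elements $P_i^*\in\Gamma$. We observe $\tilde X_{ij}=\tilde X_{ji}^{-1}$ for $ij\in E$. Good edges satisfy $\tilde X_{ij}=P_i^*P_j^{*-1}$. The measurements on bad edges are independent, with unknown laws satisfying
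$$\max_{g\in\Gamma}\Pr(\tilde X_{ij}=g)\le r .$$
A bad measurement may be correct by chance. The goal is to recover the $P_i^*$ up to a common right factor.

Fix $a>0$ and $0<\varepsilon<1$. Let $D\le n$ and $q=D^{-a}$. The *cut condition* is:

**(C)** Every cut of $G$ has at least $D$ good edges, and at least a fraction $q$ of its edges are good.

We assume one of two *entropy conditions*:

**(H1)** $r\le n^{-a-\varepsilon}$.

**(H2)** $a\le1-2\varepsilon$ and $r\le D^{-a-\varepsilon}$.

### 2.2 Further Notation and Conventions

Set
$$L=\lceil\log_2n\rceil,\qquad k=\lceil D^{1+a}\rceil,\qquad d=D/L^4 .$$
We take $n$ large and $D\ge(\log n)^C$, with $C=C(a,\varepsilon)$ large enough that $D^\varepsilon$ dominates every fixed power of $L$ below. Implicit constants depend only on $a$ and $\varepsilon$. Either entropy condition gives
$$rk\le2D^{1-\varepsilon}.\tag{1}$$

The algorithm reduces its input to simpler instances. A *block* $H$ is an instance of the above model on a loopless multigraph with $n_H\le3n$ nodes, at most $n^2/2$ edges and maximum degree at most $k$. We denote its hidden elements by $\gamma_u$, its measurements by $Y_{uv}$ and its number of good edges by $\mu_H$. Parallel edges have separate measurements. A block is *rich* if $\mu_H\ge dn_H$. A subgraph is *consistent* if some labeling $y$ satisfies $Y_{uv}=y_uy_v^{-1}$ on all its edges.

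### 2.3 The Lifted Graph

The *lift* of a block has vertex set $V(H)\times\Gamma$. An edge $e=uv$ joins $(v,g)$ to $(u,Y_{uv}g)$ for every $g$. Let $A_e$ be the adjacency matrix of these $|\Gamma|$ edges. Then $\sum_ew_eA_e$ is the graph connection weight matrix of [19], written in the regular representation. We only ever construct polynomially many of its entries.

The *fiber* of $u$ is $\{u\}\times\Gamma$. A *sheet* is a set $\{(u,\gamma_uc):u\in V(H)\}$ with $c\in\Gamma$. Lifts of good edges stay inside sheets.

## 3 Drawbacks of Existing and Possible Solutions

Suppose that each bad match is a wrong but self-consistent match with three random keypoints permuted. As a matrix, it is close to the wrong match, so averaging favors the adversary. This bias is the mechanism behind the failure of least squares in [19]. In the lift, however, the perturbation spreads the match over about $m^3/3$ values.

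Passing to the lift is not enough. The signal at a node may be only $D$, while spectral fluctuations are of order $\sqrt k$, which exceeds $D$ when $a>1$. Counting a fixed motif is also problematic, because the adversary controls how many copies of it exist.

We therefore let the graph decide the shape of the search. We first select an edge set that is mostly good, and then certify part of it exactly.

## 4 The Proposed Method

### 4.1 Edge Selection by Lists

This routine is used under (H1). Give the edges of a block independent uniform colors from $[L]$.

A *list* is a set $S$ of lifted vertices. Write $S_u=\{g:(u,g)\in S\}$. For a color $t$, a node $j$ and a lifted vertex $z=(j,g)$, define
$$\operatorname{load}_t(S,j)=\sum_{e=uj\text{ of color }t}|S_u|,$$
$$\operatorname{star}_t(S,z)=\{e=uj\text{ of color }t:\ Y_{uj}g\in S_u\}.$$
Let $h_0=\lceil2(a+1)/\varepsilon\rceil$. We build families of lists $\mathcal S_1,\dots,\mathcal S_L$, each containing all singletons $\{(v,\mathrm{id})\}$.

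**Algorithm 1.** For $t=1,\dots,L$:

1. While some $\operatorname{star}_t(S,(j,g))$ with $S\in\mathcal S_t$ has at least $L^6(1+r\operatorname{load}_t(S,j))$ unaccepted edges, accept those edges.
2. For each $S\in\mathcal S_t$, form its *expansion* $S^+$, the set of its lifted neighbors in color $t$.
3. For each such $S$ and each $z\in S^+$, form the *filtered list* $S^z$. It consists of the vertices of $S$ joined to $z$ by an unaccepted edge of color $t$.
4. Put into $\mathcal S_{t+1}$ the new lists that have size at most $n^{a+2}$ and were derived with at most $h_0$ filtering steps.

Return the set $F$ of accepted edges.

A list is determined by its initial singleton and time, and by at most $h_0$ pairs $(t,z)$. Each pair has at most $Lkn^{a+2}$ choices. Only $z\in S^+$ can have a nonempty star. Hence the running time is polynomial.

### 4.2 Edge Selection by Iterative Reweighting

This routine is used under (H2). Let $\rho=\lceil2\log(3n)/(\varepsilon\log D)\rceil$. Let $\Omega$ be the set of lifted vertices within distance $\rho$ of some $(v,\mathrm{id})$. Then $|\Omega|\le3nD^{2\rho}=n^{O(1)}$.

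For a matrix $Q$ indexed by $\Omega$, let $Q[u,v]$ be its submatrix between two fibers. Call $Q$ *feasible* if:

- it is positive semidefinite and entrywise nonnegative, with $\operatorname{tr}Q\le1$;
- for $u\ne v$, the entries of $Q[u,v]$ sum to at most $\operatorname{tr}Q[u,u]+\operatorname{tr}Q[v,v]$.

Extend $Q$ by zeros and define edge weights $w_e(Q)=\langle A_e,Q\rangle\ge0$. Put $\beta=L^3D^{1-\varepsilon}$.

**Algorithm 2.** Repeat the following steps.

1. Find a feasible $Q$ that maximizes the total weight of the unaccepted edges, up to additive error $1$.
2. If this weight is below $L^4\beta$, return the set $F$ of accepted edges.
3. Otherwise accept one more edge, drawn with probability proportional to its weight.

Each iteration solves a semidefinite program of polynomial size, and there are at most $n^2$ iterations.

### 4.3 Certification

Put $b=L^2(1+rk)$. The *ratio* of a cut is its number of edges divided by the number of nodes on its smaller side. The algorithm of Leighton and Rao [14] finds, in polynomial time, a cut whose ratio is within a factor $O(\log n)$ of the minimum.

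**Algorithm 3.** The input is $F$.

1. Partition the graph $F$ into balls. Grow a ball around a remaining node until it has no more leaving edges than internal edges. Remove it and continue.
2. If a ball is inconsistent, some fundamental cycle of its breadth-first tree is inconsistent. Delete the edges of that cycle from $F$ and return to step 1.
3. Process each ball with at least two nodes. If the Leighton–Rao cut has ratio at most $L^2b$, delete its edges and process both sides recursively. Otherwise *certify* all edges of the current piece.

### 4.4 The Complete Procedure

We maintain a partition of $[n]$ into classes, together with estimates $P_i$. Initially the classes are singletons and $P_i=\mathrm{id}$. The state is *correct* if each class $A$ has an element $c_A$ such that $P_i=P_i^*c_A$ for all $i\in A$. A *cross edge* joins two different classes.

**Algorithm 4.** Assign the edges independently and uniformly to $J=L^3$ batches. For each batch in turn, let $N$ be the current number of classes and do the following.

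1. Without reading their measurements, divide the cross edges of the batch into groups of size $Nk$, the last possibly smaller.
2. For each group, contract the classes. Split a class of degree $x$ into $\lceil x/k\rceil$ nodes of degree at most $k$. Give the edge $ij$ the measurement $P_i^{-1}\tilde X_{ij}P_j$.
3. On each resulting multigraph, run Algorithm 1 or 2, followed by Algorithm 3.
4. Merge classes along a spanning forest of the certified edges. Multiply the estimates in each class on the right so that they agree with these edges.

Step 2 creates at most $N+2Nk/k=3N$ nodes per group. If the state is correct, a good edge from $A$ to $B$ receives the measurement $c_A^{-1}c_B$. The state depends only on earlier batches. Thus, conditionally on the assignment to batches and on a correct past, each group is a block.

## 5 Theoretical Guarantees for Nonuniform Corruption

### 5.1 Recovery

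**Theorem 5.1.** For every $a>0$ and $0<\varepsilon<1$ there are $C$ and $n_0$ with the following property. Assume the model of §2.1, with $n\ge n_0$, $(\log n)^C\le D\le n$, and either (H1) or (H2). Given the data and $a,\varepsilon,D,r$, Algorithm 4 uses at most $n^C$ time and group operations. With probability at least $1-1/n$:

1. its final state is correct;
2. at most $Dn+D^{-a}|E|$ good edges join different final classes;
3. if (C) holds, there is only one final class, so recovery is exact.

The next consequence concerns the kind of corruption in the local adversarial model of [19], where three random columns are permuted.

**Corollary 5.2.** Fix an integer $t\ge2$ and $\kappa>0$. Let $\Gamma=S_m$ with $m\ge n^\kappa$. Suppose an adversary fixes a permutation on each bad edge, which is then composed with an independent uniform $t$-cycle. For each fixed $a<\kappa t$, condition (C) with $D\ge(\log n)^C$ implies exact recovery in time polynomial in $n$ and $m$, with probability $1-o(1)$.

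On the complete graph, it suffices that every cut has a fraction at least $n^{-\vartheta}$ of good edges, for a fixed $\vartheta<\kappa t/(1+\kappa t)$.

For example, if $t=3$ and $m\ge n$, a fraction $n^{-0.74}$ of good edges in each cut is enough. This holds even if all other matches agree with one wrong solution on all but three keypoints.

### 5.2 Limits of Recovery

Condition (H2) has the best possible exponent.

**Proposition 5.3.** Suppose $D\to\infty$, $D^{1+a}\le n-1$, $|\Gamma|\ge D^a$ and $r\ge5D^{-a}$. Then every estimator has success probability at most $1/2+o(1)$ on some instance satisfying (C).

For (H1), consider the uniform model. The $P_i^*$ are independent and uniform. Each pair is independently observed with probability $p$. An observed pair is good with probability $q_0$, and otherwise its measurement is uniform on $\Gamma$. A statistic has *degree at most $\Delta$* if it is a sum of real functions that each depend on the data of at most $\Delta$ pairs.

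**Theorem 5.4.** In the uniform model, let $|\Gamma|\le n^\chi$ with $\chi\ge1$, and let $q_0\le1/2$. Every statistic $f$ of degree at most $\Delta$ satisfies
$$\operatorname{Var}\big(\mathbb E[f\mid P_1^*,P_2^*]\big)\le1000\,\Delta^4\,np\,q_0^{1+1/\chi}\operatorname{Var}(f).$$

To compare this with Theorem 5.1, fix $1\le\chi<a$ and take
$$|\Gamma|=n^{\chi+o(1)},\qquad np=D^{1+a}\le n-1,\qquad q_0=4D^{-a}.$$
Here $r=n^{-\chi+o(1)}$, and Chernoff bounds show that (C) holds with high probability. Yet for any fixed $c<(a/\chi-1)/4$, statistics of degree $D^c$ have vanishing correlation with every function of $P_1^*P_2^{*-1}$.

Theorem 5.1, in contrast, succeeds on every nonuniform instance satisfying (C) once $\chi>a$. In this sense nonuniformity does not change the exponent. Theorem 5.4 is evidence of computational hardness. It is not a lower bound against all efficient algorithms.

## 6 Conclusion

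A cut condition and an entropy bound suffice for efficient exact synchronization, even when almost all matches are wrong and the errors are adversarially placed and biased. The result is theoretical: the polynomial has a large exponent, and we do not analyze the IRGCL algorithm of [19] itself. It also requires exact good matches and $r\to0$, so the group must grow with $n$. Extensions to partial matchings and to noisy good edges remain open.

# Appendix

## A Proofs

We use the usual Chernoff bounds [13]. In particular, a sum $X$ of independent indicators satisfies
$$\Pr(X\ge x)\le2^{-x}\qquad\text{for }x\ge6\,\mathbb EX.\tag{2}$$

Theorem 5.1 rests on two statements about blocks.

**Proposition A.1 (selection).** On a rich block, with probability at least $1-n^{-5}$, the set $F$ has at least $\mu_H/(4L)$ good edges and at most $\mu_H/L^3$ bad edges. This holds for Algorithm 1 under (H1) and for Algorithm 2 under (H2).

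**Proposition A.2 (certification).** On any block, with probability at least $1-n^{-5}$, Algorithm 3 certifies only correct measurements, simultaneously for all inputs $F$. If the block is rich and $F$ satisfies the bounds of Proposition A.1, it certifies at least $\mu_H/(10L)$ good edges.

### A.1 Proof of Proposition A.1 under (H1)

**Step 1: few bad edges are accepted.** Condition on the coloring and on the measurements of colors below $t$. This fixes $\mathcal S_t$. Fix $S\in\mathcal S_t$ and a node $j$, and put $\Lambda=\operatorname{load}_t(S,j)$.

A bad edge $e=uj$ of color $t$ lies in $\operatorname{star}_t(S,(j,g))$ with some probability $p_e(g)\le r|S_u|$, and $\sum_gp_e(g)=|S_u|$. For fixed $g$, these events are independent. Their expected number $\lambda(g)$ satisfies $\lambda(g)\le r\Lambda$ and $\sum_g\lambda(g)\le\Lambda$.

Let $x=\lfloor L^2(1+r\Lambda)\rfloor$. The star has more than $x$ bad edges with probability at most
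$$\frac{\lambda(g)^{x+1}}{(x+1)!}\le\lambda(g)\Big(\frac{\mathrm e\,r\Lambda}{x}\Big)^{x}\le\lambda(g)\,2^{-L^2}.$$
Summing over $g$ gives at most $\Lambda2^{-L^2}$, with no dependence on $|\Gamma|$. Both $\Lambda$ and the number of triples $(t,S,j)$ are $n^{O(1)}$. Hence, with probability at least $1-n^{-6}$, every star has at most $L^2(1+r\Lambda)$ bad edges.

On this event, each set accepted in step 1 of the algorithm has a bad fraction of at most $L^{-4}$. Thus $F$ has at most $\mu_H/(L^4-1)\le\mu_H/L^3$ bad edges.

**Step 2: parallel edges.** By the stopping rule, for every $S\in\mathcal S_t$ and $z=(j,g)$,
$$|\operatorname{star}_t(S,z)\setminus F|<L^6\big(1+r\operatorname{load}_t(S,j)\big).\tag{3}$$
Take $S=\{(u,\mathrm{id})\}$ and $z=(v,\gamma_v\gamma_u^{-1})$. This star contains every good edge of color $t$ between $u$ and $v$. Its load is the total number of edges of that color between them.

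By (3), we can therefore discard at most $L^6rkn_H$ unaccepted good edges so that at most $L^6$ remain for each pair of nodes and each color. By (1), the number discarded is at most $dn_H/(8L)$. Let $H'$ be the graph of the remaining unaccepted good edges.

**Step 3: $H'$ has no dense core.** We claim that there is no nonempty node set $W$ in which every node has, in every color, at least $d/(8L)$ edges of $H'$ going to $W$.

Suppose $W$ exists. Choose $v\in W$, and let $\Sigma$ be the sheet through $(v,\mathrm{id})$. At time $t$ we maintain a list $S\in\mathcal S_t$ and a nonempty set $T\subseteq W$ whose lift to $\Sigma$ lies in $S$. Start with $S=\{(v,\mathrm{id})\}$ and $T=\{v\}$. Write $s=|S|$ and $x=|T|$, and define
$$\Phi=\frac{s}{x^{1+a}}.$$
Initially $\Phi=1$. Since $s\ge x$, we always have $\Phi\ge(3n)^{-a}$.

For $j\in W$, let $c_j$ count the edges of $H'$ of color $t$ from $j$ to $T$. Then $\sum_jc_j\ge Dx/(8L^5)$. The positive $c_j$ lie in at most $2L+1$ dyadic ranges. Hence there are $c\ge1$ and $B\subseteq W$ with
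$$c\le c_j<2c\quad(j\in B),\qquad c|B|\ge Dx/L^7.\tag{4}$$

*Case 1: $c<2L^6$.* Replace $(S,T)$ by $(S^+,B)$. Then $s'\le ks$ and $x'\ge Dx/L^{14}$. Consequently
$$x'\ge\sqrt D\,x,\qquad\Phi'\le2L^{14(1+a)}\Phi\le D^{\varepsilon/16}\Phi.\tag{5}$$

*Case 2: $c\ge2L^6$.* The loads of all nodes sum to at most $ks$. So some $j\in B$ has load $\Lambda\le ks/|B|$. Let $z$ be the lift of $j$ to $\Sigma$. Replace $S$ by $S^z$. Replace $T$ by the set of its nodes joined to $j$ by an edge of $H'$ of color $t$. Step 2 gives $x'\ge c/L^6$.

The star at $z$ has at least $c\ge2L^6$ unaccepted edges, so (3) forces $r\Lambda>1$. Using (3) again and then (4),
$$s'\le2L^6r\Lambda\le L^{14}\,rD^a\,\frac{sc}{x}.$$
Moreover, (4) and $|B|\le3n$ give $D/c\le L^8n/x$. By (H1),
$$\Phi'\le L^{20+6a}\,r\,\frac sx\Big(\frac Dc\Big)^a\le L^{20+14a}\,rn^a\,\Phi\le n^{-3\varepsilon/4}\Phi.\tag{6}$$

By (5), a run of $u$ consecutive steps of Case 1 satisfies $D^{u/2}\le3n$. Such a run multiplies $\Phi$ by at most $(3n)^{\varepsilon/8}\le n^{\varepsilon/4}$. Together with (6), this gives $\Phi\le n^{\varepsilon/4}$ throughout. Hence $s\le n^{\varepsilon/4}(3n)^{1+a}\le n^{a+2}$.

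The $h_0$-th occurrence of Case 2 comes within $h_0(1+2\log(3n)/\log D)<L$ steps. All lists up to that point are therefore retained by the algorithm. At that point
$$\Phi\le n^{-h_0\varepsilon/2}\le n^{-a-1}<(3n)^{-a},$$
a contradiction. This proves the claim.

**Step 4: many good edges are accepted.** Apply Step 3 repeatedly, removing one node at a time. This orders the nodes and assigns a color to each, so that every node has fewer than $d/(8L)$ edges of $H'$ of its assigned color going to later nodes. Call a good edge *marked* if it has the color assigned to its earlier endpoint.

For a fixed order and assignment, the number of marked edges is $\mathrm{Bin}(\mu_H,1/L)$. It is therefore at least $\mu_H/(2L)$ for all orders and assignments, except with probability
$$(3nL)^{n_H}\,\mathrm e^{-\mu_H/(8L)}\le n^{-6},$$
where we used richness. At most $dn_H/(8L)$ marked edges lie in $H'$, and at most as many were discarded in Step 2. The rest were accepted. They number at least $\mu_H/(4L)$. ∎

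### A.2 Proof of Proposition A.1 under (H2)

**Step 1: bad edges have small total weight.** Put $Z_e=A_e-\mathbb EA_e$, and let $Z$ be the sum of $Z_e$ over the bad edges. Let $\Pi_u$ be the projection onto the fiber of $u$. For $e=uv$, we have $\|Z_e\|\le2$ and $\mathbb EZ_e^2\preceq\mathbb EA_e^2=\Pi_u+\Pi_v$.

Take $\eta=1/(2\sqrt k)$. Since $\mathrm e^y\le1+y+y^2$ for $|y|\le1$,
$$\log\mathbb E\,\mathrm e^{\eta Z_e}\preceq\eta^2(\Pi_u+\Pi_v).$$
For independent symmetric matrices, [22, Lemma 3.4] states that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_e\eta Z_e\Big)\le\operatorname{tr}\exp\Big(\sum_e\log\mathbb E\,\mathrm e^{\eta Z_e}\Big).$$
Thus $\mathbb E\operatorname{tr}\mathrm e^{\eta Z}\le n_H|\Gamma|\,\mathrm e^{\eta^2k}\le4n|\Gamma|$.

The matrix $Z$ commutes with the right translations $(u,g)\mapsto(u,gc)$. Hence the diagonal of $\mathrm e^{\eta Z}$ is constant on fibers. By Markov's inequality, all its diagonal entries are at most $n^8$, except with probability $4n^{-7}$. On this event, Jensen's inequality gives, for every unit vector $y$ supported on $\Omega$,
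$$\exp(\eta\,y^\top Zy)\le y^\top\mathrm e^{\eta Z}y\le\sum_{z\in\Omega}(\mathrm e^{\eta Z})_{zz}\le n^8|\Omega|.$$
So $y^\top Zy\le L^2\sqrt k$. This argument allows $\Omega$ to depend on the measurements.

It follows that $\langle Z,Q\rangle\le L^2\sqrt k$ for every feasible $Q$. For a bad edge $e=uv$, the entries of $\mathbb EA_e$ are at most $r$. Therefore
$$\langle\mathbb EA_e,Q\rangle\le2r\big(\operatorname{tr}Q[u,u]+\operatorname{tr}Q[v,v]\big).$$
Condition (H2) gives $\sqrt k\le2D^{1-\varepsilon}$. Together with (1),
$$\sum_{e\text{ bad}}w_e(Q)\le L^2\sqrt k+2rk\le\beta .$$

**Step 2: few bad edges are accepted.** Fix measurements for which Step 1 holds. Given the past, each draw is bad with probability at most $L^{-4}$. By binomial domination and (2), the first $2\mu_H$ draws contain fewer than $\mu_H/L^3$ bad edges, except with probability $2^{-\mu_H/L^3}\le n^{-6}$. In that case there are fewer than $2\mu_H$ draws in total, since only $\mu_H$ edges are good.

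**Step 3: many good edges are accepted.** At termination, the optimal value is at most $2L^4\beta$. Let $H'$ be the graph of unaccepted good edges. Let $U$ be a set of nodes within distance $\rho$ of a node $v$ in $H'$. Its lift $\tilde U$ to the sheet through $(v,\mathrm{id})$ lies in $\Omega$. The matrix $\mathbf 1_{\tilde U}\mathbf 1_{\tilde U}^\top/|U|$ is feasible and gives weight $2/|U|$ to each good edge inside $U$. Hence $U$ spans at most $L^4\beta|U|$ edges of $H'$.

Let $B_i$ be the ball of radius $i$ around $v$ in $H'$. Since $D^{\varepsilon\rho/2}\ge3n$, some $i<\rho$ has $|B_{i+1}|\le D^{\varepsilon/2}|B_i|$. All edges meeting $B_i$ lie inside $B_{i+1}$, so there are at most $L^4\beta D^{\varepsilon/2}|B_i|$ of them. Remove $B_i$ and repeat in the remaining graph. This shows that
$$|E(H')|\le L^7D^{1-\varepsilon/2}n_H\le dn_H/2\le\mu_H/2 .$$
At least half of the good edges are therefore accepted. ∎

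### A.3 Proof of Proposition A.2

**Correctness.** A certified piece $K$ is consistent, and all its cuts have ratio greater than $b$. We show that, with high probability, no such subgraph contains an incorrect measurement.

Suppose that $K$ does, and let $y$ be a labeling that agrees with it. Partition $V(K)$ into the level sets of $\gamma_u^{-1}y_u$. An edge of $K$ is correct exactly when it stays in one level set, so there are at least two of them. Multiply $y$ on the right so that $y=\gamma$ on a largest level set $U_0$. Put $W=V(K)\setminus U_0$ and $w=|W|\ge1$.

Every other level set has at most half of the nodes of $K$. Hence more than $bw/2$ edges of $K$ join different level sets. All of them are bad and meet $W$.

Since $K$ is connected, each node of $W$ can be given a parent edge so that these edges form a forest rooted in $U_0$. Extend $y$ by $y=\gamma$ outside $W$. Then $y$ is determined by the forest and its measurements. At least $(b/2-1)w$ other bad edges meet $W$ and agree with $y$.

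The set $W$ and its parent edges are specified by $w$ edge-ends, so there are at most $n^{2w}$ choices. Fix one, and condition on the measurements of its parent edges. At most $kw$ other bad edges meet $W$. They agree with $y$ independently, each with probability at most $r$. Since $b/2-1\ge6rk$, inequality (2) bounds the total failure probability by
$$\sum_{w\ge1}n^{2w}\,2^{-(b/2-1)w}\le n^{-5}.$$

**Yield.** Each time a ball grows, its number of internal edges more than doubles. Its radius is thus at most $2L$, and every deleted cycle has at most $5L$ edges. Each such cycle contains a bad edge. So step 2 deletes at most $5\mu_H/L^2$ edges in total. The final balls keep at least half of the remaining edges.

In step 3, charge each deleted cut to the nodes on its smaller side. A node is charged at most $\log_2(3n)$ times, and at most $L^2b$ each time. By (1) and richness, the loss is at most $2L^3bn_H\le\mu_H/L^2$. The number of certified good edges is therefore at least
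$$\mu_H\Big(\frac1{8L}-\frac5{2L^2}-\frac1{L^2}-\frac1{L^3}\Big)\ge\frac{\mu_H}{10L}.\qquad∎$$

### A.4 Proof of Theorem 5.1

The running time follows from §4. For a partition with $N$ classes, let $\mu$ be its number of good cross edges in the whole graph. Call the partition *active* if either

- $\mu>Dn+q|E|$, or
- (C) holds and $N\ge2$.

In both cases $\mu\ge DN/2$, and there are at most $\mu/q$ cross edges. In the second case, this follows by summing (C) over the classes.

**Step 1: the batches are representative.** We claim that, with probability at least $1-n^{-2}$, every active partition and every batch satisfy
$$\begin{aligned}\big|\#\{\text{good cross edges in the batch}\}-\mu/J\big|&\le L^{-2}\mu/J,\\ \#\{\text{cross edges in the batch}\}&\le2\mu/(qJ).\end{aligned}\tag{7}$$
For one partition, Chernoff bounds give failure probability at most $3J\exp(-\mu/(3L^7))$. For partitions of the first type, take a union bound over at most $n^n$ choices.

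For the second type, it suffices to treat cuts, since a count of cross edges is half the sum of the corresponding counts over the classes. By [10], a graph with minimum cut at least $D$ has at most $n^{2i}$ cuts of size at most $iD$, for each integer $i\ge1$. Applying this to the good graph bounds the failure probability by
$$\sum_{i\ge1}3J\,n^{2i+2}\exp\big(-iD/(3L^7)\big).$$
Both union bounds are at most $n^{-3}$. We now fix an assignment to batches satisfying (7).

**Step 2: the state stays correct.** Apply Propositions A.1 and A.2 to each block, conditionally on the preceding rounds. A round has at most $n^2$ blocks. Hence all their conclusions hold, except with probability $2Jn^{-3}$. If the state is correct, a correct block measurement comes from a correct original measurement. Merging then preserves correctness, which proves part 1.

**Step 3: each round makes progress.** Suppose the current partition is active. By (7), there are at most $2\mu/(qJNk)+1$ blocks. A block that is not rich has fewer than $3Nd$ good edges. Since $d/k\le q/L^4$ and $DN\le2\mu$, such blocks contain at most
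$$\frac{6d\mu}{qJk}+3Nd\le\Big(\frac6{L^4}+\frac6L\Big)\frac\mu J$$
good edges in total. The rich blocks therefore contain at least $\mu/(2J)$ good edges. By Proposition A.2, at least $\mu/(20LJ)$ good cross edges of the batch become internal.

Suppose the next partition is also active, with $\mu'$ good cross edges. The bounds (7) hold for all active partitions at once, so they apply to it as well. Hence
$$(1-L^{-2})\mu'\le\Big(1+L^{-2}-\frac1{20L}\Big)\mu,\qquad\text{so}\qquad\mu'\le\Big(1-\frac1{30L}\Big)\mu .$$
If the final partition were active, all earlier ones would be active too. After $J=L^3$ rounds we would have $\mu\le n^2\mathrm e^{-L^2/30}<1$, contradicting $\mu\ge DN/2$. So the final partition is not active, which proves parts 2 and 3. ∎

### A.5 Proofs of Corollary 5.2 and Proposition 5.3

There are $m!/(t\,(m-t)!)$ cycles of length $t$ in $S_m$. Hence $r=O(n^{-\kappa t})$, and (H1) holds for a small $\varepsilon$ whenever $a<\kappa t$. On the complete graph, take $D=n^{-\vartheta}(n-1)$ and choose $a$ with $\vartheta/(1-\vartheta)<a<\kappa t$. Then (C) holds for large $n$. This proves the corollary. ∎

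For the proposition, take the complete graph and fix $h\ne\mathrm{id}$. Set $P_j^*=\mathrm{id}$ for $j>1$, and choose $P_1^*$ uniformly from $\{\mathrm{id},h\}$. Edges not meeting node $1$ are good. Each edge $1j$ is independently good with probability $2q$. If it is bad, it reports the other element of $\{\mathrm{id},h\}$ with probability $2q/(1-2q)$, and otherwise a uniform element. Its atoms are at most $4q+1/|\Gamma|\le5q$.

With probability $1-o(1)$, node $1$ has at least $q(n-1)\ge D$ good edges. Every other cut has at least $n-2$ good edges, which form at least half of it. So (C) holds with probability $1-o(1)$.

Each measurement $\tilde X_{1j}$ has the law $2q\,\delta_{\mathrm{id}}+2q\,\delta_h+(1-4q)\,\mathrm{Unif}(\Gamma)$, whichever value $P_1^*$ takes. Any estimator thus succeeds with probability at most $1/2$. Averaging over the instances proves the claim. ∎

### A.6 Proof of Theorem 5.4

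Put $M=|\Gamma|$, $\sigma=pq_0$ and $\theta=n\sigma q_0^{1/\chi}$. We may assume that $\Delta\ge1$, $\mathbb Ef=0$ and $0<1000\Delta^4\theta\le1$. Write $X_e$ for the true relative element of a pair $e$.

Given $P^*$, the data of the pairs are independent, with laws $(1-\sigma)\nu+\sigma\delta_{X_e}$. Here $\nu$ is a fixed law on $\Gamma\cup\{\text{unobserved}\}$. Define the measure $\pi_e=(1-\sigma)(\nu+\sigma\delta_{X_e})$. It satisfies
$$\pi_e(X_e)\ge\sigma/2,\qquad\pi_e(g)\ge p/(2M)\quad(g\in\Gamma).\tag{8}$$
For a set $\alpha$ of pairs, let $\pi_\alpha$ be the corresponding product measure.

**Step 1: an expansion of the second moment.** Write $f=\sum_{|\alpha|\le\Delta}f_\alpha$, where $f_\alpha$ depends on the pairs in $\alpha$ and has $\nu$-mean zero in each of them. If $\varphi_0$ is constant and $\varphi_1$ is a function of one pair with $\nu$-mean zero, direct calculation gives
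$$\mathbb E[(\varphi_0+\varphi_1)^2\mid P^*]=\big(\varphi_0+\sigma\varphi_1(X_e)\big)^2+\int\varphi_1^2\,d\pi_e .$$
Taking the tensor product of these isometries,
$$\mathbb E[f^2\mid P^*]=\sum_\alpha\int\tilde f_\alpha^{\,2}\,d\pi_\alpha,\qquad\tilde f_\alpha(y)=\sum_{\delta\cap\alpha=\emptyset}\sigma^{|\delta|}f_{\alpha\cup\delta}(y,X_\delta).$$

Let $U(\alpha)$ consist of nodes $1$, $2$ and the endpoints of $\alpha$. Put $R_\alpha(y)=\mathbb E[\tilde f_\alpha(y)\mid P^*_{U(\alpha)}]$. We use the norms
$$\|R_\alpha\|^2=\mathbb E\int R_\alpha^2\,d\pi_\alpha,\qquad\|R\|^2=\sum_\alpha\|R_\alpha\|^2,$$
and likewise for other families indexed by $\alpha$. Since $\pi_\alpha$ depends only on $P^*_{U(\alpha)}$, Jensen's inequality gives $\|R\|^2\le\mathbb Ef^2$. Also $R_\emptyset=\mathbb E[f\mid P_1^*,P_2^*]$.

**Step 2: removing detached components.** Define
$$K_\alpha(y)=\sum_{\delta\text{ with no endpoint in }U(\alpha)}\sigma^{|\delta|}\,\mathbb Ef_{\alpha\cup\delta}(y,X_\delta).$$
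This function does not depend on $P^*$, and it vanishes when $|\alpha|>\Delta$. Call a nonempty $\delta$, disjoint from $\alpha$, *attached* if each of its connected components meets $U(\alpha)$.

Split each $\delta$ in the definition of $\tilde f_\alpha$ into the components that meet $U(\alpha)$ and the rest. The rest involve hidden elements independent of all the others that appear. Hence
$$R_\alpha-K_\alpha=\sum_{\delta\text{ attached}}T_{\alpha,\delta},\qquad T_{\alpha,\delta}(y)=\sigma^{|\delta|}\,\mathbb E\big[K_{\alpha\cup\delta}(y,X_\delta)\mid P^*_{U(\alpha)}\big].$$

**Step 3: two bounds on each term.** Suppose $\delta$ has $\ell$ edges and $v$ endpoints outside $U(\alpha)$. Attachment implies $v\le\ell$. It also implies that, given $P^*_{U(\alpha)}$, the tuple $X_\delta$ is uniform on a set of size $M^v$. Jensen's inequality and the two bounds in (8) give, respectively,
$$\|T_{\alpha,\delta}\|^2\le(2\sigma)^\ell\|K_{\alpha\cup\delta}\|^2,\qquad\|T_{\alpha,\delta}\|^2\le(2\sigma)^\ell q_0^\ell M^{\ell-v}\|K_{\alpha\cup\delta}\|^2 .$$
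Take their geometric mean with weights $1-1/\chi$ and $1/\chi$. With $\tau=\sqrt{2\theta}$, the bound $M\le n^\chi$ yields
$$\|T_{\alpha,\delta}\|^2\le\tau^{2\ell}n^{-v}\|K_{\alpha\cup\delta}\|^2.\tag{9}$$

**Step 4: summation.** Only terms with $|\alpha|+\ell\le\Delta$ matter, and these involve at most $4\Delta$ nodes. For fixed $\alpha$, there are thus at most $(n^v/v!)(8\Delta^2)^\ell$ sets $\delta$ with given $\ell$ and $v$. Since $8\Delta^2\tau\le1/2$,
$$\sum_\delta\tau^\ell n^{-v}\le3\sum_{\ell\ge1}(8\Delta^2\tau)^\ell\le48\Delta^2\tau .$$
Apply Cauchy–Schwarz with the weights $\tau^\ell n^{-v}$, and then (9). A given set $\alpha\cup\delta$ arises from at most $\Delta^\ell$ choices of $\delta$ of size $\ell$. Therefore
$$\|R-K\|^2\le48\Delta^2\tau\sum_{\ell\ge1}(\Delta\tau)^\ell\,\|K\|^2\le192\Delta^3\theta\,\|K\|^2 .$$
The last coefficient is below $1/4$, so $\|K\|\le2\|R\|$. Since $K_\emptyset$ is a constant,
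$$\operatorname{Var}(R_\emptyset)\le\|R-K\|^2\le768\,\Delta^3\theta\,\mathbb Ef^2.\qquad∎$$
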